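# A Short Proof of Universal Approximation by Incremental Feedforward Networks With Random Hidden Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A theorem of Huang, Chen, and Siew states that a network grown by adding random hidden nodes one at a time, with only the newest output weight fitted, converges to its target in $L^2$ with probability one. This paper gives a short self-contained proof for both additive and radial basis function (RBF) nodes. The limiting mean squared error is a quadratic form in the target. Conditioning on the first node and applying Parseval's identity shows that the mean of this form at a random node equals twice itself. The form therefore vanishes on the nodes, and hence everywhere. The argument needs no subsequences, angle estimates, martingales, or spectral theory. The completeness of the nodes is also proved, by one argument for both architectures.**

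***Index Terms*—Feedforward network, incremental extreme learning machine, random hidden nodes, randomized Kaczmarz method, universal approximation.**

## I. Introduction

Neural networks with random hidden nodes are attractive because only their output weights have to be learned. A single-hidden-layer feedforward network (SLFN) with $n$ nodes computes

$$f_n(\mathbf x)=\sum_{i=1}^n\beta_i\,g_{\mathbf a_i,b_i}(\mathbf x),\qquad \mathbf x\in\mathbb R^d. \tag{1}$$

Two architectures are in common use. For an activation function $g:\mathbb R\to\mathbb R$, an additive node is

$$g_{\mathbf a,b}(\mathbf x)=g(\mathbf a\cdot\mathbf x+b),\qquad (\mathbf a,b)\in\mathbb R^d\times\mathbb R, \tag{2}$$

and an RBF node is

$$g_{\mathbf a,b}(\mathbf x)=g(|\mathbf x-\mathbf a|/b),\qquad (\mathbf a,b)\in\mathbb R^d\times(0,\infty), \tag{3}$$

where $|\cdot|$ is the Euclidean norm.

For freely adjustable parameters, Cybenko [1], Hornik [2], and Leshno *et al.* [3] established universal approximation by additive nodes, and Park and Sandberg [4] did so for RBF nodes. Chen and Chen [5], [6] treated both types by means of tempered distributions. Huang, Chen, and Siew [7, Theorem II.1] went further: the nodes may be drawn at random, and each $\beta_n$ may be fixed permanently by a one-dimensional least-squares fit. Their argument extracts a convergent subsequence of residuals and compares angles along long blocks of nodes. The extraction, in their step b.1), is justified only by a bound on the norms, which does not give compactness in $L^2$.

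The residuals of this construction follow the randomized Kaczmarz iteration, which Strohmer and Vershynin [8] analyzed in finite dimensions. In Hilbert space, Guo, Lin, and Zhou [9] obtained rates of weak convergence. Berthier, Bach, and Gaillard [10] obtained rates in norm under regularity conditions on the target and on the random directions. Ghosh, Lu, and Nowicki [11] relaxed the condition on the directions and passed to almost sure convergence. No such conditions are assumed in [7]. Griebel and Oswald [12] proved mean-square convergence without them, for a different iteration that shrinks all earlier weights at every step.

This paper proves the theorem of [7] from an exact identity for the limiting error, without estimating the rate at which the error decreases. Section II contains the whole proof. Section III examines the hypotheses and other sampling distributions, and Section IV concludes.

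## II. Universal Approximation by SLFNs With Random Additive or RBF Nodes

Fix a compact set $X\subset\mathbb R^d$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(X)$.

*Definition II.1:* A function $g:\mathbb R\to\mathbb R$ is *piecewise continuous* if each bounded interval contains finitely many of its discontinuities, and both one-sided limits at each of them exist and are finite. Such a function is bounded on bounded sets, so all its nodes belong to $L^2(X)$.

*Definition II.2:* A piecewise continuous $g$ is *admissible*

- for additive nodes, if it is bounded and is not almost everywhere (a.e.) equal to a constant;
- for RBF nodes, if it is integrable and is not a.e. zero on $(0,\infty)$.

*Definition II.3:* The nodes $g_n=g_{\mathbf a_n,b_n}$ are *randomly generated* if their parameters are independent draws from one distribution that gives positive probability to every nonempty open set of parameters.

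*Remark 1:* These definitions make explicit what [7] uses tacitly. Independence and positivity on open sets are both used in the proof of [7, Lemma II.6]. The activations allowed in [7] are the bounded nonconstant ones for (2), and the integrable ones with $\int_{\mathbb R}g\ne0$ for (3). All of them are admissible, apart from degenerate cases in which the conclusion is false (Section III-A).

### A. Two Lemmas

*Lemma II.1:* Let $u,u_1,u_2,\dots$ be independent, identically distributed vectors in a real separable Hilbert space, with $\|u\|\in\{0,1\}$. Put

$$Q_uh=h-\langle h,u\rangle u,\qquad R_n=Q_{u_n}\cdots Q_{u_1}.$$

Suppose that $h=0$ is the only vector for which $\langle h,u\rangle=0$ almost surely (a.s.). Then, for every $f$, $\|R_nf\|\to0$ a.s.

*Proof:* a) Each $Q_u$ is an orthogonal projection, so $\|R_nh\|$ is nonincreasing in $n$, and $\mathbb E\|R_nh\|^2$ converges. By polarization, $\mathbb E\langle R_nh,R_nk\rangle$ converges too. Its limit is a symmetric positive semidefinite bilinear form bounded by $\|h\|\|k\|$. Write this form as $\langle Ah,k\rangle$, where $A$ is a deterministic operator with $\|A\|\le1$. Thus

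$$\langle Ah,h\rangle=\lim_{n\to\infty}\mathbb E\|R_nh\|^2. \tag{4}$$

b) We have $R_{n+1}=R_n'Q_{u_1}$, where $R_n'=Q_{u_{n+1}}\cdots Q_{u_2}$ is distributed as $R_n$ and is independent of $u_1$. Conditioning on $u_1$ and using bounded convergence gives $\langle Ah,h\rangle=\mathbb E\langle AQ_uh,Q_uh\rangle$. On expanding the right side, this becomes

$$2\,\mathbb E\big[\langle h,u\rangle\langle h,Au\rangle\big]=\mathbb E\big[\langle h,u\rangle^2\langle Au,u\rangle\big]. \tag{5}$$

Sum (5) over all $h$ in an orthonormal basis. On each side the absolute values of the bracketed terms sum to at most $1$, by the Cauchy–Schwarz inequality, so the sum may be taken inside the expectation. Parseval's identity yields

$$2\,\mathbb E\langle Au,u\rangle=\mathbb E\big[\|u\|^2\langle Au,u\rangle\big]=\mathbb E\langle Au,u\rangle. \tag{6}$$

c) Since $0\le\langle Au,u\rangle\le1$, (6) forces $\langle Au,u\rangle=0$ a.s. Hence $\langle Af,u\rangle^2\le\langle Af,f\rangle\langle Au,u\rangle=0$ a.s., and the hypothesis gives $Af=0$. By (4) and bounded convergence, $\mathbb E\lim_n\|R_nf\|^2=0$. ∎

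The second lemma checks the hypothesis of the first. It follows the Fourier method of Chen and Chen [5], [6], arranged here to cover both architectures at once and to allow jumps. We use the textbook fact that a tempered distribution whose Fourier transform is supported in $\{\mathbf 0\}$ is a polynomial [13, Theorem 6.25 and Ch. 7].

*Lemma II.2:* Let $g$ be admissible and let $g_1$ be a randomly generated node. If $h\in L^2(X)$ and $\langle h,g_1\rangle=0$ a.s., then $h=0$.

*Proof:* a) Fix $(\mathbf a,b)$, with $\mathbf a\ne\mathbf 0$ in the additive case. The points $\mathbf x$ at which the argument of $g$ is a discontinuity of $g$ lie on countably many hyperplanes or spheres, which form a null set. By dominated convergence, $F(\mathbf a,b)=\langle h,g_{\mathbf a,b}\rangle$ is continuous at $(\mathbf a,b)$. It must vanish there, since otherwise it would be nonzero on an open set, which has positive probability.

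b) Put $K(\mathbf x)=g(x_1)$ in the additive case and $K(\mathbf x)=g(|\mathbf x|)$ in the RBF case. Then $K(\mathbf x)(1+|\mathbf x|)^{-d-1}$ is integrable, by boundedness or by polar coordinates, respectively. So $K$ is a tempered distribution.

If $K$ were a.e. equal to a polynomial $p$, then $g(t)=p(t,0,\dots,0)$ at every continuity point $t$ of $g$, with $t>0$ in the RBF case. Admissibility rules this out, because a bounded polynomial is constant and a polynomial integrable on $(0,\infty)$ is zero. Hence the support of $\widehat K$ contains a point $\boldsymbol\xi_0\ne\mathbf 0$.

c) Let $S=sO$, where $s>0$ and $O$ is an orthogonal matrix. For every $\mathbf y\in\mathbb R^d$, the function $\mathbf x\mapsto K(S\mathbf x+\mathbf y)$ is a node covered by a). In (2), take $\mathbf a$ to be the first row of $S$ and $b=y_1$. In (3), take $\mathbf a=-S^{-1}\mathbf y$ and $b=1/s$. Therefore

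$$\int_Xh(\mathbf x)K(S\mathbf x+\mathbf y)\,d\mathbf x=0\qquad\text{for all }\mathbf y. \tag{7}$$

The left side is the convolution of $K$ with a compactly supported integrable function. Taking its Fourier transform in $\mathbf y$ gives

$$m_S\widehat K=0,\qquad\text{where}\quad m_S(\boldsymbol\xi)=\int_Xh(\mathbf x)e^{i(S^T\boldsymbol\xi)\cdot\mathbf x}\,d\mathbf x. \tag{8}$$

The smooth function $m_S$ vanishes at $\boldsymbol\xi_0$, since otherwise division by $m_S$ would give $\widehat K=0$ near $\boldsymbol\xi_0$. As $S$ varies, $S^T\boldsymbol\xi_0$ runs through all nonzero vectors. So the Fourier transform of $h$, extended by zero outside $X$, vanishes away from the origin, and $h=0$. ∎

### B. Universal Approximation Theorem

Let $f_0=0$, and let $e_n=f-f_n$ be the residual after $n$ nodes.

*Theorem II.1 (Huang, Chen, and Siew [7]):* Let $g$ be admissible and let $\{g_n\}$ be randomly generated additive or RBF nodes. Let $f$ be continuous on $X$ or, more generally, any element of $L^2(X)$. Choose

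$$\beta_n=\frac{\langle e_{n-1},g_n\rangle}{\|g_n\|^2}, \tag{9}$$

with $\beta_n=0$ when $\|g_n\|=0$. Then $\|f-f_n\|\to0$ with probability one.

*Proof:* Put $u_n=g_n/\|g_n\|$, or $u_n=0$ when $\|g_n\|=0$. These vectors are measurable, because $g$ is Borel and $L^2(X)$ is separable, and they are independent and identically distributed. By (9), $e_n=e_{n-1}-\beta_ng_n=Q_{u_n}e_{n-1}$, so $e_n=R_nf$. Lemma II.2 supplies the hypothesis of Lemma II.1, which gives $\|e_n\|\to0$ a.s. ∎

*Remark 2:* Lemma II.1 replaces the block-sampling lemma [7, Lemma II.6] and all of steps b.1)–b.4) of the original argument. Lemma II.2 replaces its continuity lemma and the two density theorems it quotes from [3] and [4]. It also covers a case that the quoted theorem of [4] misses. That theorem needs $g(|\mathbf x|)$ to be integrable on $\mathbb R^d$, which fails for the permitted activation $g(t)=1/(1+t^2)$ when $d\ge2$.

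*Remark 3:* The closest earlier analyses are [10] and [11]. They use the one-step expansion behind (5), with powers of the covariance operator $\Sigma=\mathbb E[u\otimes u]$ in place of $A$ (see [11, Lemma 5]). They control the quadratic term by a regularity assumption, interpolate between powers of $\Sigma$, and solve a nonlinear recurrence. The use of monotonicity to obtain almost sure convergence also appears in [11].

Another route to Lemma II.1 is to adapt the bias–variance decomposition of online learning, as used by Ying and Pontil [14]. That route needs a martingale expansion of $e_n$, a summability bound for its variances, the strong convergence of $(I-\Sigma)^n$, and a passage to the limit in the expansion. The proof above uses none of these steps and never introduces $\Sigma$.

The operator $A$ is an averaged version of the classical limit $\lim_n T^{*n}T^n$ of a contraction $T$ [15]. The contribution claimed here is the step from (5) to (6), which makes estimates unnecessary. We do not know of an earlier use of it for this problem.

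## III. Scope of the Theorem

### A. Need for the Conventions

The conventions in Definitions II.2 and II.3 cannot simply be dropped. Take $X=[0,1]$ and $f(x)=x$. Convergence fails in each of the following cases.

1. *Restricted sampling.* Use additive nodes with $g=1_{(0,\infty)}$ and $(a,b)$ uniform on $[1,2]^2$. Every node equals $1$ on $X$.
2. *Dependent sampling.* Use the same $g$, draw one Gaussian parameter pair, and repeat it forever. Then $f_n=f_1$ is a step function.
3. *An additive activation that is nonconstant only on a null set.* For $g=1+1_{\{0\}}$, every node is a.e. constant.
4. *An RBF activation carried by the negative axis.* The function $g=1_{[-2,-1]}$ has nonzero integral, but every node is zero.

Every activation that is allowed by the wording of [7] but is not admissible fails for the reason in 3) or 4).

### B. Other Sampling Distributions

The same proof determines the limit under every sampling distribution.

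*Corollary III.1:* Let $g$ be piecewise continuous, and let the parameters be independent draws from an arbitrary distribution. Define the closed subspace

$$N=\{h\in L^2(X):\langle h,g_1\rangle=0\text{ a.s.}\}.$$

With probability one, all nodes lie in $N^\perp$, and the networks given by (9) converge to the orthogonal projection of $f$ onto $N^\perp$.

*Proof:* Almost surely, all nodes are orthogonal to a countable dense subset of $N$, and hence to $N$. In particular, $R_nh=h$ for $h\in N$. Before using its hypothesis, the proof of Lemma II.1 shows that $Ah\in N$ for every $h$. For $h\in N^\perp$ this gives $\langle Ah,h\rangle=0$, so $R_nh\to0$ a.s. Now split $f$ into its components in $N$ and $N^\perp$. ∎

Thus rule (9) succeeds whenever any choice of output weights could succeed.

*Remark 4:* The simulations in [7] sample parameters from bounded boxes. For logistic or sine additive nodes, and for Gaussian RBF nodes, Theorem II.1 holds under every sampling distribution with a density, including the uniform distribution on a box. These nodes are jointly real analytic in $(\mathbf x,\mathbf a,b)$ and $X$ is compact, so the function $F$ in Lemma II.2 is real analytic on the connected parameter space. It vanishes on a set of positive Lebesgue measure, and therefore everywhere. The rest of the proof is unchanged.

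## IV. Discussion and Conclusion

The universal approximation theorem of [7] has been proved for additive and RBF nodes, with the original weights (9) and with discontinuous activations allowed. Convergence rests on identity (6), which says that the construction learns a target that is itself an independently drawn node. Linearity and the completeness of the nodes then extend this to every target. The proof applies to all square-integrable targets and does not need the condition $\int_{\mathbb R}g\ne0$. Like the theorem of [7], it gives no rate of convergence. Rates under additional regularity assumptions can be found in [10] and [11].
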